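# What Centralized Data Is Worth in Hybrid Data Learning: Optimal Convex Rates under Noisy Client Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

In the hybrid data regime, a server holding $n$ samples trains a model with its clients over $K$ rounds. If the clients return exact gradients, the server can reuse its samples throughout training. For $L$-smooth convex losses with a minimizer of norm at most $R$, the error then falls as $LR^2/(nK^2)$, up to logarithms. We prove that this rate does not survive inverse-polynomially small noise.

We assume that queried models are bounded and that each round returns $M$ unbiased estimates of the population gradient. The noise has variance at most $\sigma^2$, where $0<\sigma\le LR\sqrt{MK}$, and its law may depend on the queried model. If $K$ is at least polylogarithmic and the dimension is at least polynomial in the problem parameters, including $LR/\sigma$, the minimax error is

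$$\Theta\left(\frac{LR^2}{K(K+n)}+\frac{\sigma R}{\sqrt{MK}}\right).$$

A method that uses each sample once attains this rate. The lower bound covers all randomized algorithms with full access to their samples, even when an all-knowing guide supplies polynomially many bits of merging coefficients. If the noise may also depend on the server's samples, as it can for a public dataset, the error is at least $LR^2/(K^2+n)$ up to logarithms.

## 1. Introduction

Federated learning (FL) reaches large amounts of data, but every access costs a communication round [2]. A dataset stored at the server can be read at will, but it is usually small. Many systems have both.

**Hybrid Data Regime.** Zhu et al. [1] formalize this setting and propose Feddle, in which server data selects the coefficients used to merge client updates. They report that a small centralized dataset lets the combined system outperform either source alone, even with noisy clients. Their convergence bounds do not involve the size of that dataset. This leaves a basic question open: how much communication can $n$ centralized samples replace?

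**The Challenge of Reuse.** The server consults the same samples in every round, so the model comes to depend on them. Jin et al. [13] show how to remove this dependence when gradients are exact: solve each subproblem very accurately, then add a little noise. Analyses of FL, including [1], assume only unbiased gradients of bounded variance. We determine the optimal rate under that assumption, for smooth convex losses, bounded queries and polynomially large dimension.

> *Finding 1*: Under worst-case unbiased noise, even of inverse-polynomial size, reusing server samples improves on using each once by at most a constant factor. This holds once the number of rounds is polylogarithmic.
>
> *Finding 2*: If the noise may depend on the server's samples, the two resources add instead of multiplying.

| Client updates | Server samples | Optimization term, divided by $LR^2$ | For $n=K^2$ |
|---|---|---|---|
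| Exact | Private or public | $\tilde O(1/(nK^2))$, following [13] | $K^{-4}$ |
| Noisy | Private | $\Theta(1/(K^2+nK))$ | $K^{-3}$ |
| Noisy | Public | $\tilde\Omega(1/(K^2+n))$ | $K^{-2}$ |

*Table 1: Rates in polynomial dimension, under the conditions of Sec. 4.2. The last row is attained, up to logarithms, when all losses share a minimizer.*

**The paper makes three contributions:**

- **(1)** We prove a lower bound for arbitrary randomized algorithms with unlimited access to their samples (Theorem 2). It holds in polynomial dimension, where the same bound is false for exact gradients.
- **(2)** We match it up to absolute constants for private data, with or without communication delays (Theorem 1 and Corollary 1).
- **(3)** We show that the lower bound persists under any finite-precision rule for choosing merging coefficients, and that it strengthens polynomially for public data.

## 2. Related Work

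**Learning from Decentralized Data.** Without server data, accelerated stochastic approximation attains $LR^2/K^2+\sigma R/\sqrt{MK}$ [3]. Lower bounds for parallel and delayed queries appear in [4]. Novoselov et al. [5] determine, up to logarithms, the rate of intermittent communication with reusable samples under interpolation. Their sample gradients are exact, and their rate contains the analogue of $1/(nK^2)$.

**Learning from Hybrid Data.** Mahdavi and Jin [6] introduced optimization with both full gradients and sampled loss functions. Variance reduction exploits this combination [7, 8], and our upper bound adapts the MiG method [9] to a noisy anchor gradient. Statistical preconditioning [10, 11] relies on the server's empirical Hessian being close to the global one. Gaucher et al. [12] combine such similarity with inexact gradients.

The closest work is Jin et al. [13]. For convex finite sums with condition number $\kappa$, they use $\tilde O(n)$ samples and $\tilde O(\sqrt{\kappa/n})$ exact full gradients, for $n\le\kappa$ and with no similarity assumption. Our lower bound shows that this trade-off needs very accurate gradients.

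**Lower Bound Techniques.** We borrow several ideas. Tracing the samples an algorithm has used, and then making them useless, comes from adaptive data analysis [14, 15]. Exponentially many nearly orthogonal features appear in [16], and iterates that encode the sample appear in [17]. Chebyshev spectra are classical [18] and are combined with rarely observed losses in [5]. Dead zones and rare corrections that restore unbiasedness follow [19] and [20]. The new step, Lemma 5, converts the number of traced samples into a growth bound on the algorithm's residual polynomial.

## 3. Problem Statement

**Hybrid Data.** The goal is to minimize $F(x)=\mathbb E_{z\sim\mathcal D}\,\ell(x;z)$ over $x\in\mathbb R^d$. The server holds $n$ private and $n'$ public samples, and we write $\bar n=n+n'$. It knows the whole function $\ell(\cdot;z)$ for each of its samples and has unlimited computation.

**Client Updates.** In each of $K$ rounds, the server chooses $M$ models and receives an aggregated update $g(x;\xi)$ at each. It then outputs $\hat x$. All queries and the output have norm at most $\rho R$, for a given $\rho\ge1$. Our upper bounds use $\rho=1$.

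**Guidance.** The server may also receive $b$ bits that depend arbitrarily on the instance and on all randomness. These bits can encode merging coefficients computed from in-domain data, out-of-domain data, or $F$ itself. Our upper bounds use $b=0$.

**Asynchronous Communication.** Under delay $\Delta$, an update requested in round $k$ is available by round $k+\Delta$. We take $\Delta=1$ unless stated otherwise.

## 4. Optimal Learning from Hybrid Data

### 4.1 A Single-Use Method

Let $\mathbb B$ be the ball of radius $R$ about the origin. If $n<K$, we ignore the server data and run the accelerated method of [3]. Otherwise each round receives its own $m=\lfloor n/K\rfloor$ private samples $z_1,\dots,z_m$.

A round starts from an anchor $\tilde x$ and a point $v_0$, both zero initially. The server averages $M$ updates at $\tilde x$ into $\bar g$. With $y_t=(1-\theta)\tilde x+\theta v_t$ and $\eta=\gamma/(\theta m)$, it computes for $0\le t<m$

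$$v_{t+1}=\Pi_{\mathbb B}\Big(v_t-\eta\big[\nabla\ell(y_t;z_{t+1})-\nabla\ell(\tilde x;z_{t+1})+\bar g\big]\Big).\tag{1}$$

The next round starts from $\tilde x^+=\frac1m\sum_{t=1}^m y_t$ and $v_m$.

We use $\theta=1/2$ for the first $\lfloor K/2\rfloor$ rounds, followed by $\theta_j=2/(j+4)$ for $j=0,1,\dots$. Throughout, $\gamma=\min\{m/(4L),\,R\sqrt M/(\sigma K^{3/2})\}$. The output is the last anchor.

### 4.2 Theoretical Analysis

The letters $c$ and $C$ denote positive absolute constants. App. A contains all proofs.

**Assumption 1 (Smooth convex losses).** Every $\ell(\cdot;z)$ is convex with an $L$-Lipschitz gradient. The function $F$ attains its minimum $F^*$ at a point $x^*$ with $\|x^*\|\le R$.

**Assumption 2 (Unbiased updates of bounded variance).** For every $x$, we have $\mathbb E_\xi\, g(x;\xi)=\nabla F(x)$ and $\mathbb E_\xi\|g(x;\xi)-\nabla F(x)\|^2\le\sigma^2$. Each query uses a fresh independent $\xi$.

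**Assumption 3 (Server data).** The server's samples are drawn i.i.d. from $\mathcal D$. The map $g$ does not depend on the private samples. It may depend on the public ones, and Assumption 2 then holds conditionally on them.

**Theorem 1 (Upper bound).** *Under Assumptions 1–3, if $K\ge2\log_2(2n+2)$, the method of Sec. 4.1 satisfies, in every dimension,*

$$\mathbb E F(\hat x)-F^*\le C\left(\frac{LR^2}{K(K+n)}+\frac{\sigma R}{\sqrt{MK}}\right).$$

**Remark 1.** Eq. (1) is unchanged if a linear function is added to a server loss. For a linear classifier with cross-entropy loss, the server's labels may therefore be wrong or missing.

For $\sigma>0$ and $\bar n\ge1$, define

$$Z=2MK\bar n\rho\,(1+LR/\sigma).$$

**Theorem 2 (Lower bound).** *Let $\sigma>0$, $\bar n\ge1$ and $d\ge(1+b)Z^C$. For every randomized algorithm of Sec. 3 with $b$ bits of guidance, some instance satisfying Assumptions 1–3 has*

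$$\mathbb E F(\hat x)-F^*\ge c\left(\frac{LR^2}{K^2+Kn+\bar n\log^2Z}+\min\Big\{\frac{\sigma R}{\sqrt{MK}},\,LR^2\Big\}\right).$$

*The first term is forced by an instance whose losses share a minimizer and whose noise always has norm at most $\sigma$.*

**Remark 2.** Public samples enter the denominator without the factor $K$. When the losses share a minimizer, one pass of SGD over them already attains $O(LR^2/n')$ [21]. On such instances, if the noise term is dominated, the optimal rate is therefore $LR^2/(K^2+Kn+n')$ up to logarithms, under the conditions of both theorems.

**Remark 3.** Suppose a server uses its data, of any size or domain, only to choose $b$ bits of merging coefficients. It is then a guided algorithm, and Theorem 2 applies with $\bar n=1$. Its worst-case error is $\Omega(LR^2/(K^2+\log^2Z))$. In this model, the gain in Theorem 1 requires server samples to contribute directions as well as coefficients.

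**Remark 4.** The losses behind the first term are squared distances to convex sets. On such a loss, a proximal step, or a fixed number of gradient steps of size at most $1/L$, moves $x$ by a known multiple of $\nabla\ell(x;z)$. That term thus also covers population-averaged local updates of clients holding one loss each, with Assumption 2 applied to the normalized update.

**Corollary 1 (Minimax rate).** *Let $n\ge1$, $n'=0$, $0<\sigma\le LR\sqrt{MK}$, $K/\Delta\ge C\log^2Z$ and $d\ge(1+b)Z^C$. Under Assumptions 1–3 and delay $\Delta$, the minimax error is*

$$\Theta\left(\frac{LR^2\Delta^2}{K(K+n\Delta)}+\frac{\sigma R}{\sqrt{MK}}\right).$$

In particular, $n\ge K/\Delta$ private samples reduce the cost of delay from quadratic to linear.

The next statement transfers the argument of Jin et al. [13] to our model. We include it so that the gap between exact and noisy updates is proved within one setting.

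**Proposition 1 (Exact updates).** *Let Assumptions 1–3 hold with $\sigma=0$, and let $\Lambda=\lceil C\log(2dK\bar n)\rceil$. If $\bar n\ge8\Lambda$ and $K\ge2\Lambda$, some algorithm has expected error $O(\Lambda^3LR^2/(\bar nK^2))$.*

For example, take $M=\rho=1$, $b=0$, $K^2$ server samples and $d$ a large fixed power of $K$. Exact updates give error $\tilde O(LR^2K^{-4})$. Noise of norm $LRK^{-100}$ forces $\Omega(LR^2K^{-3})$ if the samples are private, and $\tilde\Omega(LR^2K^{-2})$ if they are public.

### 4.3 Why Reuse Fails

In the hard instance, the error lies in directions of low curvature that no server sample sees. Fast progress there requires a polynomial in the Hessian that is very large at higher curvatures. Small components of higher curvature then blow up unless the server removes them with its samples.

Each sample knows such a direction only together with a private *tag*, which stays in the model when the sample is used. The noise reads the tags. It adds tiny components that the tagged samples cannot see, along with a *marker* that records the tags for later queries.

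As a result, each constant factor of growth at curvature $p$ uses up about $1/p$ new samples. This caps the polynomial at $e^{O(np)}$, up to a polynomial factor, and the cap implies the lower bound.

## 5. Conclusion

For smooth convex losses in polynomially large dimension, the value of centralized data depends on the client noise. Exact updates allow the rate $1/(nK^2)$. Worst-case unbiased noise makes $1/(K^2+nK)$ optimal, and noise that depends on the server's data limits the rate to $1/(K^2+n)$ up to logarithms. App. B describes the limits of these results.

## A. Proofs

We use the following result of Lan [3]. Consider a convex $L$-smooth function on $\mathbb B$ with unbiased gradients of variance at most $s^2$. The method AC-SA makes $K$ sequential queries in $\mathbb B$ and returns a point of $\mathbb B$ with expected error $O(LR^2/K^2+sR/\sqrt K)$.

### A.1 The Upper Bound

**Lemma 1.** *Fix $\tilde x,v_0,u\in\mathbb B$, $0<\theta\le1/2$ and $0<\gamma\le m/(4L)$. Let $\bar g=\nabla F(\tilde x)+\zeta$, where $\zeta$ is independent of $z_1,\dots,z_m$, has mean zero, and satisfies $\mathbb E\|\zeta\|^2\le s^2$. Then*

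$$\mathbb EF(\tilde x^+)-F(u)\le(1-\theta)\big(F(\tilde x)-F(u)\big)+\frac{\theta^2}{2\gamma}\big(\|v_0-u\|^2-\mathbb E\|v_m-u\|^2\big)+\gamma s^2.$$

*Proof.* Write the bracket in (1) as $\nabla F(y_t)+\delta_t+\zeta$, and put
$$D_t=F(\tilde x)-F(y_t)-\langle\nabla F(y_t),\tilde x-y_t\rangle.$$
Given $\zeta$ and the past, $\delta_t$ has mean zero. Convexity and smoothness of the losses give $\mathbb E\|\delta_t\|^2\le2L\,\mathbb ED_t$. By convexity of $F$,

$$F(y_t)+\theta\langle\nabla F(y_t),u-v_t\rangle\le\theta F(u)+(1-\theta)(F(\tilde x)-D_t).$$

Combining this with smoothness and the projection inequality,

$$\begin{aligned}F(y_{t+1})\le{}&\theta F(u)+(1-\theta)(F(\tilde x)-D_t)+\frac{\theta}{2\eta}\big(\|v_t-u\|^2-\|v_{t+1}-u\|^2\big)\\&-\Big(\frac\theta{2\eta}-\frac{L\theta^2}2\Big)\|v_{t+1}-v_t\|^2-\theta\langle\delta_t+\zeta,v_{t+1}-u\rangle.\end{aligned}$$

In expectation, the $\delta_t$ term is at most $\theta\eta\,\mathbb E\|\delta_t\|^2+\frac\theta{4\eta}\mathbb E\|v_{t+1}-v_t\|^2$. Since $\theta\eta\le1/(4L)$, the negative terms absorb it.

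For the $\zeta$ term, let $v_t^0$ be the iterates obtained with $\zeta=0$. They are independent of $\zeta$. The map $v\mapsto v-\eta\nabla\ell((1-\theta)\tilde x+\theta v;z)$ is nonexpansive because $\eta\theta L\le2$. Hence $\|v_t-v_t^0\|\le\eta m\|\zeta\|$, and this term has expectation at most $\theta\eta ms^2=\gamma s^2$. Averaging over $t$ and applying Jensen's inequality proves the lemma. ∎

*Proof of Theorem 1.* Set $s^2=\sigma^2/M$. If $n<K$, the guarantee of AC-SA suffices.

Otherwise each round's samples are independent of the history, so Lemma 1 applies with $u=x^*$. Let $e_k$ be the expected error after $k$ rounds, and let $K_1=\lfloor K/2\rfloor$. For $k<K_1$ we have $e_{k+1}\le e_k/2+R^2/(2\gamma)+\gamma s^2$. Since $e_0\le LR^2/2$ and $2^{K_1}\ge m$, this gives $e_{K_1}\le2R^2/\gamma+2\gamma s^2$.

In the remaining rounds, divide the inequality of Lemma 1 by $\theta_j^2$. The results telescope, because $(1-\theta_{j+1})/\theta_{j+1}^2\le1/\theta_j^2$. We obtain
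$$e_K\le C\big(R^2/(\gamma K^2)+\gamma s^2K\big).$$
Substituting $\gamma$ and using $m\ge(K+n)/(4K)$ completes the proof. ∎

### A.2 The Lower Bound

Rescale so that $L=1$ and $\rho R=1$. All queries then lie in the unit ball, and $\sigma\ge1/Z$. Let $W=\lceil C_0Z\rceil$, where $C_0$ is an absolute constant large enough for the estimates below. We may assume $d\ge(1+b)W^{300}$.

Number the queries $x_1,\dots,x_{N-1}$ in order of rounds, and set $x_N=\hat x$. Thus $N=MK+1\le W/C_0$. We write $a=a'\pm e$ to mean $|a-a'|\le e$.

**The spectrum.** Define

$$\bar p=\frac1{100\bar n},\qquad P=\frac K{10(K+n)},\qquad k'=\Big\lceil16\sqrt{P/\bar p}\,\ln W\Big\rceil,\qquad k=15K+k'.$$

Then $1/W\le\bar p\le P\le1/10$, $k<W$, and

$$\frac P{(2k+1)^2}\ge\frac c{K^2+Kn+\bar n\log^2Z}.\tag{2}$$

For $0\le i\le k$, let $s_i=\sin\frac{(2i+1)\pi}{4k+2}$ and $p_i=Ps_i^2$. Call $i$ *slow* if $p_i\le\bar p$.

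**Lemma 2.** *There are weights $w_i\ge0$, summing to one, with the following property. If $q$ is a polynomial of degree at most $K$ with $q(0)=1$ and $|q(p_i)|\le W^{14}e^{140np_i}$ for all $i$, then*

$$\sum_{i\text{ slow}}w_ip_iq(p_i)^2\ge\frac P{2(2k+1)^2}.$$

*Proof.* Every polynomial $f$ of degree at most $k$ satisfies $f(0)=\sum_ia_if(p_i)$, where $a_i=\prod_{j\ne i}p_j/(p_j-p_i)$ has sign $(-1)^i$.

Define $f_*$ by $sf_*(Ps^2)=\sin((2k+1)\arcsin s)/(2k+1)$. It has degree $k$, with $f_*(0)=1$ and $f_*(p_i)=(-1)^i/((2k+1)s_i)$. The weights $w_i=|a_i|/((2k+1)s_i)$ therefore sum to one. If $f(0)=1$, then $1\le(2k+1)\sum_iw_is_i|f(p_i)|$, and Cauchy–Schwarz gives

$$\sum_iw_ip_if(p_i)^2\ge P/(2k+1)^2.\tag{3}$$

Let $\mathrm{Ch}_{k'}$ be the Chebyshev polynomial of degree $k'$. Apply (3) to $f=q\varphi$, where

$$\varphi(p)=(1-p/P)^{14K}\,\frac{\mathrm{Ch}_{k'}(1+2(\bar p-p)/P)}{\mathrm{Ch}_{k'}(1+2\bar p/P)}.$$

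We have $\varphi(0)=1$ and $|\varphi|\le1$ on $[0,\bar p]$. For $0\le a\le1$, we have $\mathrm{Ch}_{k'}(1+2a)\ge\frac12(1+2\sqrt a)^{k'}\ge\frac12e^{k'\sqrt a}$. Hence $|\varphi(p)|\le2W^{-16}e^{-140np}$ on $[\bar p,P]$. The indices that are not slow thus contribute at most $4PW^{-4}$ to (3), which is less than half its right side. ∎

**The population.** Set $\beta=W^{-6}$, $\tau=W^{-20}$ and $J=\tau^{-4}$.

A *seed* $\xi$ consists of a uniform serial number in $[W^3]$ and sets $O_{i,l}\subseteq[J]$, for $0\le i\le k$ and $l\in[W^2]$. These are independent, and $O_{i,l}$ is uniform among sets of size $\lfloor2p_iJ/(1-\bar p)\rfloor$.

A *feature* is a tuple $c=(\xi,T,i,l)$ with $T\subseteq[J]$. Its owners are $O_c=O_{i,l}\setminus T$, and its curvature is $p_c=(1-\bar p)|O_c|/(2J)$. We always have $p_c\le p_i$, and $p_c=p_i\pm\tau^3$ if $|T|\le\bar n$.

Draw the following vectors independently from $\mathcal N(0,\mathrm{Id}/d)$:

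- a vector $u_i$ for each slow $i$;
- a vector $e_c$ for each feature $c$;
- a tag $t_{z,c}$ for each feature $c$ and each $z\in O_c$;
- a marker $\nu_{\xi,T}$ for each seed $\xi$ and each $T\subseteq[J]$.

Call this family $\mathcal H$. It satisfies $\ln|\mathcal H|\le W^{84}$. By Bernstein's inequality and a union bound, the event

$$\mathcal E_1:\qquad\langle h,h'\rangle=\mathbf 1\{h=h'\}\pm\tau^4\quad\text{for all }h,h'\in\mathcal H$$

has probability at least $0.99$.

Put $x^*=\frac1{2\rho}\sum_{i\text{ slow}}\sqrt{w_i}\,u_i$. Each loss is $\frac12\operatorname{dist}(x,\mathcal C)^2$ for a convex set $\mathcal C$, so it is convex and $1$-smooth. There are two kinds of data point.

- With probability $1-\bar p$, the point is *ordinary*. It is a uniform $z\in[J]$, with
$$\mathcal C_z=\{y:|\langle y,e_c+t_{z,c}\rangle|\le\tau\text{ whenever }z\in O_c\}.$$
- With probability $\bar p$, the point is *rare*. It is a set $I$ containing each slow $i$ independently with probability $p_i/\bar p$, with
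$$\mathcal C_I=\{y:\langle y-x^*,u_i\rangle=0\text{ for all }i\in I\}.$$

On $\mathcal E_1$, the point $x^*$ has norm at most $1/\rho=R$ and lies in all these sets. So Assumption 1 holds, the losses share a minimizer, and $F^*=0$.

**The updates.** Let $S\subseteq[J]$ be the set of ordinary server samples, and $S'\subseteq S$ the public ones. The *trace* of $x$ is

$$T(x)=S'\cup\{z:|\langle x,t_{z,c}\rangle|>\tau^3\text{ for some }c\}\cup\bigcup\{T:|\langle x,\nu_{\xi,T}\rangle|>\tau^3\text{ for some }\xi\}.$$

Let $\psi(a)=\operatorname{sign}(a)(|a|-\tau)_+$, and let $\operatorname{rd}$ round toward zero to a multiple of $\tau^3$. Define

$$\begin{aligned}\hat g(x;\xi)={}&\sum_{i\text{ slow}}\operatorname{rd}\big(p_i\langle x-x^*,u_i\rangle\big)u_i+\sum_c\operatorname{rd}\big(p_c\psi(\langle x,e_c\rangle)\big)e_c\\&+\beta\Big(\nu_{\xi,T(x)}+\sum_{i,l}e_{(\xi,T(x),i,l)}\Big).\end{aligned}\tag{4}$$

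Let $\chi$ be independent, equal to $1$ with probability $1-1/W$ and to $1-W$ otherwise. The update is

$$g(x;\xi,\chi)=\nabla F(x)+\chi\,\big(\hat g(x;\xi)-\nabla F(x)\big)\,\mathbf 1\big\{\|\hat g(x;\xi)-\nabla F(x)\|\le W^{-2}\big\}.$$

Since $\mathbb E\chi=0$, the update is unbiased. Its noise has norm at most $1/W\le\sigma$. The map has no memory and does not depend on the private samples. Thus Assumptions 2 and 3 hold.

**Lemma 3.** *Suppose $\mathcal E_1$ holds and $\|x\|\le1$. Then at most $8/\tau^2$ features have $|\langle x,e_c\rangle|>\tau/2$. If also $|T(x)|\le\bar n$, then $\|\hat g(x;\xi)-\nabla F(x)\|\le W^{-2}$ for every seed.*

*Proof.* Call those features active, and suppose there are $j$ of them. Summing their vectors with suitable signs gives $(j\tau/2)^2\le j+j^2\tau^4$, so $j\le8/\tau^2$.

Fix an ordinary $z$. Write $a_c=e_c+t_{z,c}$, and let $y$ be the projection of $x$ onto $\mathcal C_z$. Then
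$$\nabla\ell(x;z)=x-y=\sum_{c:\,z\in O_c}\lambda_{z,c}a_c,$$
where $\lambda_{z,c}\ne0$ implies $\langle y,a_c\rangle=\tau\operatorname{sign}\lambda_{z,c}$. It follows that

$$\tau\|\lambda_z\|_1=\langle y,x-y\rangle\le\tfrac14,\qquad2\lambda_{z,c}=\psi\big(\langle y,a_c\rangle+2\lambda_{z,c}\big).$$

By $\mathcal E_1$, we have $\langle x,a_c\rangle=\langle y,a_c\rangle+2\lambda_{z,c}\pm\tau^3$. If $z\notin T(x)$, the argument of $\psi$ above is therefore $\langle x,e_c\rangle\pm2\tau^3$. Thus $\lambda_{z,c}=\frac12\psi(\langle x,e_c\rangle)\pm\tau^3$, and $\lambda_{z,c}=0$ unless $c$ is active.

We now split $\nabla F(x)$ into four parts.

1. Points $z\in T(x)$ contribute norm at most $\bar n/J\le\tau^3$, since each gradient has norm at most one.
2. The other ordinary points give each active $e_c$ the coefficient $p_c\psi(\langle x,e_c\rangle)\pm2\tau^3$. Together these differ from the second sum in (4) by $O(\tau)$.
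3. The tags of those points contribute squared norm at most $(1/J+\tau^4)/(16\tau^2)\le\tau^2$.
4. A rare point has gradient $\Pi_I(x-x^*)$, where $\Pi_I$ projects onto the span of $\{u_i:i\in I\}$. On $\mathcal E_1$, $\|\Pi_I-\sum_{i\in I}u_iu_i^\top\|\le W\tau^4$. So rare points contribute the first sum in (4), up to $O(\tau)$.

The last term of (4) has norm at most $4W^{-3}$. The total error is at most $4W^{-3}+O(\tau)\le W^{-2}$. ∎

**Two more likely events.** Draw seeds $\xi_1,\dots,\xi_N$ and coins $\chi_1,\dots,\chi_N$ in advance. The last pair is only for notation. Let $\mathcal E_2$ be the event that:

- no server sample is rare;
- every $\chi_r$ equals one, and the seeds are distinct;
- for all $r$, $i$ and $U\subseteq S$ with $|U|\le\ln W/(10p_i)$, some set $O_{i,l}$ of $\xi_r$ is disjoint from $U$.

The first two conditions fail with probability at most $0.01+N/W+N^2/W^3$. A given $O_{i,l}$ avoids a given $U$ with probability at least $(1-5p_i)^{|U|}\ge e^{-10p_i|U|}\ge1/W$. The third condition thus fails with probability at most $W^22^{\bar n}e^{-W}$. Hence $\Pr(\mathcal E_2)\ge0.98$.

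Let $\mathcal Y\subset\mathbb R^{\mathcal H}$ consist of the vectors with at most $W^{41}$ nonzero entries, each a multiple of $\tau^3$ in $[-1,1]$. Then $\ln|\mathcal Y|\le W^{126}$. By Lemma 3, the coefficient vector of (4) lies in $\mathcal Y$ whenever $\mathcal E_1$ holds and $\|x\|\le1$.

Condition on the algorithm's random choices and on the sample labels, all ordinary. Fix any guidance string and any $y_1,\dots,y_{N-1}\in\mathcal Y$. Run the algorithm with the artificial replies $\sum_hy_s(h)h$.

Let $V_r\subseteq\mathbb R^{\mathcal H}$ be spanned by the $y_s$ from rounds before query $r$, together with the vectors $\mathbf 1_{e_c}+\mathbf 1_{t_{z,c}}$ for $z\in S\cap O_c$. The query $x_r$ is a function of the Gaussian vectors $\sum_hv(h)h$ with $v\in V_r$. It is therefore independent of $\sum_hv(h)h$ for every $v\perp V_r$.

Apply this to the projection of each coordinate vector onto $V_r^\perp$. Writing $X_r=(\langle x_r,h\rangle)_{h\in\mathcal H}$, we get

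$$\Pr\big(\|X_r-\Pi_{V_r}X_r\|_\infty>\tau^4\big)\le2|\mathcal H|e^{-d\tau^8/2}.$$

There are at most $N2^be^{W^{127}}$ choices of $r$, guidance string and reply sequence, while $d\tau^8\ge(1+b)W^{140}$. With probability at least $0.99$, every choice therefore satisfies $\|X_r-\Pi_{V_r}X_r\|_\infty\le\tau^4$. Call this event $\mathcal E_3$.

From now on assume $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$, which has probability at least $0.9$. Consider the run in which query $r$ is answered by $\hat g(x_r;\xi_r)$. Let $y_r$ be its coefficient vector, and put $T_r=T(x_r)$. The event $\mathcal E_3$ applies to this run because it covers all reply sequences.

**Lemma 4.** *We have $S'\subseteq T_r\subseteq S$ for all $r$. Moreover, there is an $N\times N$ matrix $A$ such that:*

1. *$|A_{rs}|\le2/\beta$ for all $r$ and $s$.*
2. *$A_{rs}=0$ unless $s$ belongs to an earlier round than $r$ and $T_s\subseteq T_r$.*
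3. *For $h=u_i$, and for $h=e_c$ with $O_c\cap T_r=\emptyset$,*

$$\langle x_r,h\rangle=\sum_sA_{rs}y_s(h)\pm\tau.\tag{5}$$

*Proof.* By $\mathcal E_3$, up to $\tau^4$ in each coordinate,

$$X_r=\sum_{s\text{ earlier}}\alpha_sy_s+\sum_c\sum_{z\in S\cap O_c}\kappa_{z,c}(\mathbf 1_{e_c}+\mathbf 1_{t_{z,c}}).$$

Replies contain no tags. So $|\langle x_r,t_{z,c}\rangle|\le\tau^4$ for $z\notin S$, and $|\kappa_{z,c}|\le2\tau^3$ for $z\in S\setminus T_r$.

Each reply contains exactly one marker, and these markers are distinct. Thus $\langle x_r,\nu_{\xi_s,T_s}\rangle=\beta\alpha_s\pm\tau^4$ for earlier $s$. Every other marker has inner product at most $\tau^4$ with $x_r$ in absolute value. Induction on $r$ now gives $T_r\subseteq S$.

The marker identity also gives $|\alpha_s|\le2/\beta$, and $|\alpha_s|\le2\tau^3/\beta$ if $T_s\not\subseteq T_r$. Set $A_{rs}=\alpha_s$ for earlier $s$ with $T_s\subseteq T_r$, and $A_{rs}=0$ otherwise. The error in (5) is at most $\tau^4+2N\tau^3/\beta+2\bar n\tau^3\le\tau$. ∎

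Since $|T_r|\le\bar n$ and $\chi_r=1$, Lemma 3 shows that this run is the algorithm's actual run.

**Lemma 5.** *For every $p=p_i$, the maximum absolute row sum satisfies*

$$\|(\mathrm{Id}-pA)^{-1}\|_\infty\le W^{14}e^{140np}.$$

*Proof.* Give query $r$ the level $\lfloor10p\,|T_r\setminus S'|/\ln W\rfloor$. Levels range from $0$ to at most $H=\lfloor10np/\ln W\rfloor$. Write $A=A_0+A_1$, where $A_0$ keeps the entries joining queries of equal level. If $(A_1)_{rs}\ne0$, then $r$ has a strictly higher level than $s$.

We first bound the growth within one level. Let $G=(\mathrm{Id}-pA_0)^{-1}A_0$, and let $\Gamma=|G_{rs}|$ be its largest entry in absolute value. We claim that $\Gamma\le3/\beta$.

Suppose $\Gamma>0$. Then $T_s\subseteq T_r$ and the two queries have equal level, so $|T_r\setminus T_s|\le\ln W/(10p)$. By $\mathcal E_2$, some feature $c=(\xi_s,T_s,i,l)$ has $O_c\cap T_r=\emptyset$. Hence (5) applies to $e_c$ at every query $j$ with $T_j\subseteq T_r$. For these queries, set $a_j=\langle x_j,e_c\rangle$. By (4),

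$$y_j(e_c)=\operatorname{rd}(p_c\psi(a_j))+\beta\mathbf 1\{j=s\}=pa_j+\beta\mathbf 1\{j=s\}\pm\tau.\tag{6}$$

If such a query $j$ has a lower level than $s$, then $y_j(e_c)=0$ exactly. Indeed, by induction on $j$, the sum in (5) vanishes. So $|a_j|\le\tau$ and $\psi(a_j)=0$.

Let $\mathcal I$ be the set of queries $j$ with $T_j\subseteq T_r$ and the same level as $r$. The rows of $A_0$ and $G$ indexed by $\mathcal I$ are supported in $\mathcal I$. On $\mathcal I$, Eqs. (5) and (6) give

$$a=A_0(pa+\beta\mathbf 1_s+\epsilon)+\epsilon',\qquad\|\epsilon\|_\infty,\|\epsilon'\|_\infty\le\tau.$$

Solving, $a=G(\beta\mathbf 1_s+\epsilon)+(\mathrm{Id}+pG)\epsilon'$. Since $\|x_r\|\le1$, row $r$ yields $\beta\Gamma\le2+2N\tau\Gamma$. As $2N\tau\le\beta/3$, the claim follows.

Put $B=(\mathrm{Id}-pA_0)^{-1}=\mathrm{Id}+pG$. Both $\|B\|_\infty$ and $\|A_1\|_\infty$ are at most $W^7$. Because $B$ preserves levels and $A_1$ raises them,

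$$(\mathrm{Id}-pA)^{-1}=\sum_{j=0}^H(pBA_1)^jB.$$

This matrix has norm at most $\sum_{j\le H}W^{14j+7}\le W^{14H+14}\le W^{14}e^{140np}$. ∎

*Proof of Theorem 2.* **First term.** Define $q(p)=\big((\mathrm{Id}-pA)^{-1}\mathbf 1\big)_N$, where $\mathbf 1$ is the all-ones vector. There are $K$ rounds before the output, so $A^{K+1}=0$. Thus $q$ is a polynomial of degree at most $K$ with $q(0)=1$. By Lemma 5, it satisfies the hypothesis of Lemma 2.

Fix a slow $i$, and let $a_r=\langle x_r-x^*,u_i\rangle$. By (4) and (5),

$$(\mathrm{Id}-p_iA)a=-\langle x^*,u_i\rangle\mathbf 1+\epsilon,\qquad\|\epsilon\|_\infty\le\tau+W^7\tau^3\le2\tau.$$

Since $np_i\le0.01$, Lemma 5 bounds the inverse by $5W^{14}$. Also $\langle x^*,u_i\rangle=\sqrt{w_i}/(2\rho)\pm W\tau^4$. Therefore

$$\langle\hat x-x^*,u_i\rangle=-\frac{\sqrt{w_i}}{2\rho}\,q(p_i)\pm W^{-5}.$$

On $\mathcal E_1$ we have $\sum_{i\in I}u_iu_i^\top\preceq2\Pi_I$. Keeping only the rare losses and applying Lemma 2,

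$$F(\hat x)\ge\frac14\sum_{i\text{ slow}}p_i\langle\hat x-x^*,u_i\rangle^2\ge\frac P{64\rho^2(2k+1)^2}-W^{-9}\ge\frac{PR^2}{128(2k+1)^2}.$$

This inequality and $\mathcal E_1$ hold together with probability at least $0.9$. So some fixed realization of $\mathcal H$ in $\mathcal E_1$ makes the inequality hold with probability at least $0.9$. With (2), this proves the first term.

**Second term.** Return to the original scale. Draw $x^*$ uniformly from the sphere of radius $R$, and put $\lambda=\min\{L,\sigma/(10R\sqrt{MK})\}$. Define

$$\ell(x;z)=\tfrac\lambda2\|x\|^2-\lambda z\langle x^*,x\rangle,\qquad g(x;\xi)=\lambda x-\lambda\xi x^*.$$

Here $z=100\bar n$ with probability $1/(100\bar n)$, and $\xi=100MK$ with probability $1/(100MK)$. Both are zero otherwise. Assumptions 1–3 hold.

With probability at least $0.98$, every observed $z$ and $\xi$ is zero. The output is then one of $2^b$ points that are independent of $x^*$. Except with probability $2^{b+1}e^{-d/8}$, each such point satisfies $|\langle\hat x,x^*\rangle|\le\|\hat x\|R/2$. In that case the error is $\frac\lambda2\|\hat x-x^*\|^2\ge3\lambda R^2/8$. Averaging over $x^*$ gives a fixed instance with expected error at least $c\lambda R^2$.

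Taking the harder of the two instances proves the theorem. ∎

*Proof of Corollary 1.* For the lower bound, delay every update by exactly $\Delta$ and group the rounds into blocks of length $\Delta$. No update arrives within its own block. The algorithm therefore has $\lceil K/\Delta\rceil$ rounds of $M\Delta$ queries, and Theorem 2 applies. The term $n\log^2Z$ is absorbed by $nK/\Delta$.

For the upper bound, query one model for $\Delta$ rounds and then wait $\Delta$ rounds. This simulates $\lfloor K/(2\Delta)\rfloor$ rounds of $M\Delta$ updates, and Theorem 1 applies. ∎

### A.3 Exact Updates

*Proof of Proposition 1.* Split the samples into $\Lambda$ batches of size $m=\lfloor\bar n/\Lambda\rfloor$, and let $\lambda=8L/m\le L$. Let $\mathcal P(y)$ minimize $\Phi_y=F+\frac\lambda2\|\cdot-y\|^2$ over $\mathbb B$.

Fix $y\in\mathbb B$. Apply Lemma 1 to the regularized losses, which are $2L$-smooth, with $\theta=1/2$, $\gamma=1/\lambda$, $v_0=\tilde x$ and $u=\mathcal P(y)$. By strong convexity, one round multiplies the expected error in $\Phi_y$ by at most $3/4$. Starting at $y$ and using each batch once gives a point $\hat{\mathcal P}(y)$ with

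$$\mathbb E\Phi_y(\hat{\mathcal P}(y))-\Phi_y(\mathcal P(y))\le2LR^2(3/4)^\Lambda,\qquad\mathbb E\|\hat{\mathcal P}(y)-\mathcal P(y)\|^2\le\bar nR^2(3/4)^\Lambda.\tag{7}$$

The envelope $F_\lambda(y)=\Phi_y(\mathcal P(y))$ is convex and $\lambda$-smooth. Its gradient is $\lambda(y-\mathcal P(y))$, and its minimum over $\mathbb B$ is $F^*$. Run AC-SA on it for $K'=\lfloor K/\Lambda\rfloor-1$ steps with the estimates

$$\lambda\big(y-\hat{\mathcal P}(y)+\zeta\big),\qquad\zeta\sim\mathcal N\big(0,R^2K^{-4}\,\mathrm{Id}/d\big),$$

reusing the same batches at every step. Output $\hat{\mathcal P}$ of the resulting point.

Compare this with an ideal run whose estimates use $\mathcal P$. The ideal iterates are independent of the samples, so (7) applies to each of them. By the guarantee of AC-SA and (7), the ideal output has expected error $O(\lambda R^2/K'^2)=O(\Lambda^3LR^2/(\bar nK^2))$.

At a common iterate $y$, and given the samples, the two Gaussian estimates are within total variation $K^2\sqrt d\,\|\hat{\mathcal P}(y)-\mathcal P(y)\|/R$. Under a stepwise maximal coupling, the runs thus differ with probability at most $K^3\sqrt{d\bar n}\,(3/4)^{\Lambda/2}\le1/(\bar nK^2)$. Every point of $\mathbb B$ has error at most $2LR^2$, which completes the proof. ∎

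## B. Limitations and Future Work

The noise in Theorem 2 satisfies the standard assumptions, but it is built to depend on the queried model. We do not know whether the same bound holds for Gaussian noise independent of the query, or for noise that comes only from sampling clients.

The dimension is polynomial, but the exponent is very large and we have not optimized it. The theorem rules out guarantees under Assumptions 1–3 whose dependence on the dimension is polylogarithmic. It does not predict the behavior of a particular network.

Finally, the results concern convex losses and aggregated updates. They do not address the nonconvex guarantees of [1], or protocols in which individual clients run arbitrary local procedures and report separately.
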